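# The Critical Dimension for Rank-One Semidefinite Relaxations of Random Polynomial Optimization on the Sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solvers that combine semidefinite programming with local search exploit the observation that moment relaxations often have rank-one solutions at the lowest order. We determine when this happens for a Gaussian polynomial of large degree $2\kappa$ on the unit sphere in $\mathbb R^d$. With probability tending to one, the relaxation of order $\kappa$ is tight if and only if $d\le4$. For $d\ge5$, the first tight order is $\kappa+\Theta(\kappa/(\log\kappa)^{2/(d-4)})$. The case $d=4$, the sphere of unit quaternions, is critical: the natural certificate for the highest harmonics costs asymptotically as much as the optimal value itself, and we break the tie with a nonlinear correction. Our certificates are strictly complementary with margin of order at least $1/\log\kappa$. As a consequence, one projected gradient step followed by rounding and local search finds the global minimizer.

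**Keywords.** Semidefinite programming · Polynomial optimization · Sums of squares · Rank-one solutions · Random polynomials

## 1 Introduction

Let $\mathcal S$ be the unit sphere in $\mathbb R^d$, with uniform probability measure $\mu$. Let $P_k$ be the space of real polynomials of degree at most $k$ restricted to $\mathcal S$, and let $N_k=\dim P_k$. For $p\in P_{2\kappa}$ we study
$$p^\star=\min_{x\in\mathcal S}p(x).\tag{POP}$$

**The Relaxations.** For $r\ge\kappa$, let $\Sigma_r$ be the cone of sums of squares of elements of $P_r$. Let $v(x)$ list an $L^2(\mu)$-orthonormal basis of $P_r$, divided by $\sqrt{N_r}$, so that $|v(x)|=1$. Write $p=v^{\mathsf T}C_pv$, and let $\mathcal F_r$ be the set of positive semidefinite matrices in the affine hull of $\{v(x)v(x)^{\mathsf T}\}$. The moment relaxation of order $r$ and its dual [13, 16] are
$$\min\{\langle C_p,X\rangle: X\in\mathcal F_r\},\qquad \max\{\lambda: p-\lambda\in\Sigma_r\}.$$
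Both values are attained and they agree. The relaxation is *tight* if they equal $p^\star$. Let $r^\star(p)\ge\kappa$ be the first tight order.

**What Is Known about Tightness.** Parrilo and Sturmfels [17] found the first sum-of-squares bound to be exact in all of their random unconstrained tests. Yang, Liang, Carlone and Toh [21] observed lowest-order tightness for Gaussian quartics on spheres with $d\le60$. Their solver STRIDE is built on this phenomenon. It alternates projected gradient steps on $\mathcal F_r$ with rounding, local search and rank-one lifting. They left open when the local steps provably help.

Existing theory addresses other regimes. Nie [15] proved that $r^\star$ is generically finite, without a bound on it. Tightness is known under low noise [9] and for certain random quadratic programs [8]. Fang and Fawzi [11] bound the error on the sphere by $O(r^{-2})$ for a fixed polynomial. The recent average-case analysis [1] also fixes the degree and lets the order grow. For fixed degree at least four and growing $d$, sums of squares are rare among nonnegative polynomials [7], and random forms have large relaxation gaps [5]. None of these results determines $r^\star$ on a given sphere as the degree grows.

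**Our Contribution.** Let $p=N_{2\kappa}^{-1/2}\sum_i\xi_iY_i$, where $(Y_i)$ is an orthonormal basis of $P_{2\kappa}$ and the $\xi_i$ are independent standard Gaussians. Thus $p$ has a uniformly random direction in $L^2(\mu)$, and no solution is planted. We write *whp* for "with probability tending to one as $\kappa\to\infty$". The case $d=2$ is always tight by the Fejér–Riesz theorem, so we assume $d\ge3$.

**Theorem 1.** *Fix $d$. There are constants $c,C>0$ such that the following hold whp.*

1. *If $d\in\{3,4\}$, then $r^\star(p)=\kappa$.*
2. *If $d\ge5$, then*
$$\frac{c\,\kappa}{(\log\kappa)^{2/(d-4)}}\le r^\star(p)-\kappa\le\frac{C\,\kappa}{(\log\kappa)^{2/(d-4)}}.$$
*In this case the relaxation of order $\kappa$ has value $-\Theta(\kappa^{(d-4)/4})$, whereas $p^\star=-\Theta(\sqrt{\log\kappa})$.*

From now on we maximize $f=-p$, which has the same law as $p$. We put
$$u=\sqrt{2(d-1)\log\kappa},\qquad \nu=(d-2)/2 .$$

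### 1.1 A Single-Peak Example

Let $K_{2\kappa}(x\cdot z)$ be the covariance of $f(x)$ and $f(z)$. As a function of $x$ it has a peak of height one at $z$. The polynomial $1-K_{2\kappa}(x\cdot z)$ lies in $\Sigma_\kappa$, because it is nonnegative and depends on one variable. Near its highest points $f$ resembles $uK_{2\kappa}(x\cdot z)$, which suggests tightness in every dimension.

This picture omits the harmonics of degree $2\kappa-j$ with $j\ll\kappa$. They are uniformly small, but few products of two polynomials of degree $\kappa$ reach them. We will certify them at a cost $\sigma$, where $\sigma^2\asymp\kappa^{-1}\sum_j((j+1)/\kappa)^{-\nu}$. This cost is bounded for $d=3$ and is a power of $\kappa$ for $d\ge5$. For $d=4$ the construction gives $\sigma^2\sim6\log\kappa$, and $u^2=6\log\kappa$ as well. Four questions arise.

*Question 1.* Does the certificate of a single peak survive perturbations, uniformly in the degree?

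*Question 2.* What do the top harmonics cost, and can the tie at $d=4$ be broken?

*Question 3.* Can the two kinds of certificate be combined without adding their costs?

*Question 4.* Do rounding and local search then find the rank-one solution?

Sections 2–5 answer these in order. The proofs of five technical lemmas are in the appendices.

**Notation.** Constants $c,C$ depend only on $d$ unless stated otherwise. Noninteger degrees are rounded down.

Let $H_\ell$ be the space of spherical harmonics of degree $\ell$, and let $D_\ell=\dim H_\ell$. Its reproducing kernel is $D_\ell G_\ell(x\cdot y)$, where $G_\ell$ is the Gegenbauer polynomial with $G_\ell(1)=1$. We write $f_\ell$ for the component of $f$ in $H_\ell$.

Give $P_k$ the norm $|q|_k=\sqrt{N_k}\|q\|_2\ge\|q\|_\infty$. Its reproducing kernel is $K_{k,z}(x)=K_k(x\cdot z)$, where $K_k=N_k^{-1}\sum_{\ell\le k}D_\ell G_\ell$. Then $f$ is a standard Gaussian vector in $(P_{2\kappa},|\cdot|_{2\kappa})$.

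We write $q\preceq_rq'$ if $q'-q\in\Sigma_r$, and set
$$U_r(q)=\min\{\lambda:q\preceq_r\lambda\},\qquad \|q\|_{(r)}=\max\{U_r(q),U_r(-q)\}\ge\|q\|_\infty .$$
A *state* of order $r$ is a linear functional $L$ on $P_{2r}$ with $L(1)=1$ and $L\ge0$ on $\Sigma_r$. By duality, $U_r(q)=\max_LL(q)$.

## 2 Certificates near a Single Peak

We use three classical tools.

**Kernels.** Define $\beta_{k,z}(x)=\big(\frac{\sin(n\theta/2)}{n\sin(\theta/2)}\big)^{2d}\in P_k$, where $n=\lfloor k/d\rfloor$ and $\cos\theta=x\cdot z$. For large $k$,
$$\begin{gathered}1-K_{k,z}\asymp1-K_{k,z}^2\asymp1-\beta_{k,z}\asymp\min\{1,k^2|x-z|^2\},\\ |K_{k,z}|\le C(k|x-z|)^{-1},\qquad 0\le\beta_{k,z}\le C(k|x-z|)^{-2d}.\end{gathered}\tag{1}$$
The bounds on $K_k$ follow from [20, Theorems 7.32.2 and 8.1.1], since $K_k$ is the normalized Jacobi polynomial with parameters $(\frac{d-1}2,\frac{d-3}2)$.

**Bernstein's Inequality.** The $i$-th derivative of $q\in P_k$ along a great circle is at most $k^i\|q\|_\infty$. Hence $\|q\|_\infty$ is at most twice the maximum of $|q|$ on a net of $Ck^{d-1}$ points. This also holds for polynomials with values in a Hilbert space.

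**Polarization.** Write such a polynomial $q$ as a sum of two forms of degrees $k$ and $k-1$, each bounded by $\|q\|_\infty$. By Banach's theorem [3], the associated symmetric multilinear forms obey the same bound. Put $z$ in $M$ slots and $x$ in the others. This defines $T_z^Mq\in P_{k-M}$, with
$$\|T_z^Mq\|_\infty\le2\|q\|_\infty,\qquad |T_z^Mq(x)-q(x)|\le2M|x-z|\,\|q\|_\infty.\tag{2}$$
For scalar $q$, replacing the slots one at a time gives
$$q(x)-q(z)=(x-z)\cdot Q(x),\qquad Q\in P_k^d,\quad\|Q\|_\infty\le Ck\|q\|_\infty.\tag{3}$$
If the spherical gradient $\nabla q(z)$ vanishes, then $Q(z)=\lambda z$ for some $\lambda$. Subtracting $\lambda(x+z)/2$, which is orthogonal to $x-z$, we may then assume $Q(z)=0$.

In the following statements $r$ is large.

**Lemma 1.** *Let $q\in P_{2r}$ and $1/r\le s\le1/2$.*

(a) *If a univariate $\vartheta$ of degree at most $2r$ is nonnegative on $[-1,1]$, then $\vartheta(x\cdot z)\in\Sigma_r$. Moreover $(L\otimes L)\vartheta(x\cdot y)\ge0$ for every state $L$.*

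(b) *$\|q\|_{(r)}\le|q|_{2r}$. If $q\perp P_{2r(1-s)}$, then $\|q\|_{(r)}\le C\sqrt s\,|q|_{2r}$.*

(c) *If $\deg q\le2r(1-s)$, then $\|q\|_{(r)}\le Cs^{-(d-1)/2}\|q\|_\infty$.*

(d) *If $\deg q\le k\le r$, then $U_r(q)\le\max q+C(k/r)\|q\|_\infty$.*

The first assertion of (a) appears, for forms, in Blekherman [6]. Part (d) is a simple instance of the kernel method of [11].

**Lemma 2.** *If $|h|_{2r}\le1$ and $U_r(h)\ge1-\delta$, then $|h-K_{2r,z}|_{2r}\le C\sqrt\delta$ for some $z\in\mathcal S$.*

**Lemma 3.** *Suppose that $q(z)=0$, $\nabla q(z)=0$, $q+\delta\in\Sigma_r$ and $\|q\|_\infty\le M$, where $0<\delta\le M$. Then $q+C\sqrt{\delta M}\,(1-K_{2r,z})\in\Sigma_r$.*

Lemma 3 converts an approximate certificate into an exact one. It also answers Question 1.

**Corollary 1.** *If $\|q-K_{2r,z_0}\|_{(r)}\le\delta\le1$ and $z$ maximizes $q$, then*
$$q\preceq_rq(z)-(1-C\sqrt\delta)(1-K_{2r,z}).$$

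*Proof.* We have $K_{2r}(z\cdot z_0)\ge1-2\delta$, so $|K_{2r,z}-K_{2r,z_0}|_{2r}\le2\sqrt\delta$. By Lemma 1(b), $w=q-K_{2r,z}$ satisfies $\|w\|_{(r)}\le3\sqrt\delta$. Also $\nabla w(z)=0$. Apply Lemma 3 to $w(z)-w$. ∎

## 3 Certifying the Top Harmonics

In this section $\kappa/2\le r\le2\kappa$. The *depth* of the degree $\ell$ is $j=2r-\ell$.

Let $\zeta=e+ie'$ range over orthonormal pairs $(e,e')$ in $\mathbb R^d$, with invariant probability measure $d\zeta$. Let $J_\zeta$ be the self-adjoint generator of rotations in their plane, normalized by $J_\zeta(\zeta\cdot x)=\zeta\cdot x$. We use two spaces of complex polynomials:

- $W_\zeta(k,m)$ is spanned by the eigenfunctions of $J_\zeta$ of degree at most $k$ with eigenvalue at least $r-m$.
- $E_\zeta(m)$ is spanned by the eigenfunctions of degree at most $2r$ whose eigenvalue has modulus at least $2r-m$.

A *frame of width $m$* is an $O(d)$-equivariant map $(\zeta,f)\mapsto\varphi_\zeta\in W_\zeta(r,m)$ such that $\varphi_\zeta$ is a polynomial of degree at most two in the projection of $f$ onto $E_\zeta(m)$. Put
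$$[\varphi,\psi](x)=\operatorname{Re}\int\varphi_\zeta(x)\psi_\zeta(x)\,d\zeta,\qquad\|\varphi\|_*^2=\mathbb E[\varphi,\bar\varphi](x).$$
The second quantity does not depend on $x$. Expanding $\int|B\varphi_\zeta\mp\bar\psi_\zeta|^2d\zeta$ gives, for any two families of degree at most $r$ and any $B>0$,
$$\pm2[\varphi,\psi]\preceq_rB[\varphi,\bar\varphi]+B^{-1}[\psi,\bar\psi].\tag{4}$$

**Lemma 4.** *Let $\varphi,\psi$ be frames of width $m$, where $1\le m\le cr$. In* (b) *and* (c) *assume $d\ge4$.*

(a) *For every real $\lambda$,*
$$\|[\varphi,\bar\varphi]-\lambda\|_{(r)}\le C\|[\varphi,\bar\varphi]-\lambda\|_\infty+e^{-cr}\|[\varphi,\bar\varphi]\|_\infty .$$

(b) *For a unit vector $\xi\in L^2(d\zeta)$, the variance of $\operatorname{Re}\int\xi(\zeta)\varphi_\zeta(x)d\zeta$ is at most $C(m/r)^\nu\|\varphi\|_*^2$.*

(c) *For $0\le M,M'<r$, the variance of $[T_z^M\varphi,T_{z'}^{M'}\psi](x)$ is at most $C(m/r)^\nu\|\varphi\|_*^2\|\psi\|_*^2$. The same holds with $\bar\psi$ in place of $\psi$.*

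*Part* (c) *has a conditional form. Let $f'$ be a sum of some of the $f_\ell$, and let $\mathbb E'$ average over $f'$ alone. Suppose that two frames of any width depend on $f'$ only through its projection onto $E_\zeta(m)$. Then the same bound holds for $\mathbb E([\varphi,\psi]-\mathbb E'[\varphi,\psi])^2(x)$.*

The variables in (c) are Gaussian polynomials of degree at most four. Their tail bound [12, Theorem 6.7] and a net show that, whp, they deviate from their (conditional) means by at most
$$C(m/r)^{\nu/2}\|\varphi\|_*\|\psi\|_*\log^2\kappa\quad\text{simultaneously for all }x,z,z'.\tag{5}$$

### 3.1 Phase One: A Linear Factorization

Write $G_\ell G_{k'}=\sum_{k''}\gamma(\ell,k',k'')G_{k''}$. Suppose that $k',k''\le r$ and $\ell\ge3r/2$. Dougall's formula [2, §6.8] shows that $\gamma$ vanishes unless $i=(k'+k''-\ell)/2$ is a nonnegative integer. In that case, by Stirling's formula,
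$$\gamma(\ell,k',k'')\asymp(i+1)^{\nu-1}r^{-\nu}.\quad\text{For }d=4\text{ it equals }\frac{k''+1}{(\ell+1)(k'+1)}.\tag{6}$$

The next lemma divides a harmonic by a frame.

**Lemma 5.** *Let $\ell=2r-j\le2\kappa$ with $0\le j\le r/2$, and let $k\le r$ and $\omega\ge1$. Let $\varphi$ be a frame of width at most $j+1$ that does not depend on $f_\ell$, with $\|\varphi\|_*=1$. Let $\alpha_\zeta$ be the orthogonal projection of $f_\ell\bar\varphi_\zeta$ onto $W_\zeta(k,\omega(j+1))$. Then*
$$\mathbb E\big([\varphi,\alpha]\mid f_\ell\big)=\Lambda f_\ell,\qquad\|\alpha\|_*^2=\Lambda D_\ell/N_{2\kappa},\qquad(1-C/\omega)\lambda\le\Lambda\le\lambda,$$
*where $\lambda$ is a convex combination of the sums $\sum_{k''\le k}\gamma(\ell,k',k'')$ over the degrees $k'$ that occur in $\varphi$.*

Eigenvalues of $J_\zeta$ add under multiplication, so $\alpha$ is a frame of width $(\omega+1)(j+1)$.

Apply the lemma with $k=r$, a large constant $\omega$, and the deterministic frame $Y_\zeta=(\zeta\cdot x)^r/\|(\zeta\cdot x)^r\|_2$. This frame satisfies $[Y,\bar Y]=1$. With $a^j=\alpha/\Lambda$, formula (6) gives
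$$[Y,a^j]=f_{2r-j},\qquad\|a^j\|_*^2\asymp\kappa^{-1}\big((j+1)/\kappa\big)^{-\nu}.\tag{7}$$
For a set $I$ of depths that occur in $f$, write $f^I=\sum_{j\in I}f_{2r-j}$ and $a^I=\sum_{j\in I}a^j$. The summands are independent and centered.

**Proposition 1.** *Let $I\subset[0,J]$, where $1\le J\le cr$. Then whp*
$$\|f^I\|_{(r)}\le C\sigma_I+C(J/\kappa)^{1/4}u,\qquad\text{where }\ \sigma_I^2=\kappa^{-1}\sum_{j\in I}\big((j+1)/\kappa\big)^{-\nu}.$$

*Proof.* By (4) and Lemma 4(a), $\|f^I\|_{(r)}\le C\sup_x\|a^I(x)\|_{L^2(d\zeta)}$. The Gaussian vector $a^I(x)$ has mean norm at most $C\sigma_I$.

Each unit linear functional of this vector has variance at most $C(J/\kappa)^{1/2}$. For $d=3$ this holds because $\sigma_I^2\le C(J/\kappa)^{1/2}$. For $d\ge4$, Lemma 4(b) and (7) show that the depths with $j+1\asymp2^i$ contribute at most $C2^i/\kappa$, and we sum over $i$. Gaussian concentration and a net finish the proof. ∎

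### 3.2 Phase Two: A Nonlinear Correction in Four Variables

Let $d=4$ and $r=\kappa$. For $j=o(\kappa)$ we have $D_\ell/N_{2\kappa}\sim3/(2\kappa)$, and (6) gives $\lambda\sim(\lfloor j/2\rfloor+1)/(2\kappa)$. Hence
$$\|a^j\|_*^2=\frac{3+O(1/\omega)+o(1)}{\lfloor j/2\rfloor+1}.\tag{8}$$
Summing over $j$ gives the tie of Section 1.1. To break it, we reuse the quotient of the shallowest harmonics as a second divisor for deeper ones.

**Proposition 2.** *Let $d=4$, $r=\kappa$ and $I=[0,J]$, where $\kappa^{0.95}\le J=o(\kappa)$. There are an absolute constant $c_*<1$ and frames $\varphi,\psi$ of width $O(J)$, with $\varphi$ even and $\psi$ odd in $f$, such that*
$$\|\varphi\|_*^2=\|\psi\|_*^2\le c_*u,\qquad\text{and whp}\quad\|f^I-[\varphi,\psi]\|_{(\kappa)}\le\kappa^{-1/20}.$$

*Proof.* Put $I_1=[0,\kappa^{1/2}]$ and $I_2=[\kappa^{0.9},\kappa^{0.95}]$, and let $\mathbb E'$ average over $f^{I_1}$. By (8),
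$$\|a^I\|_*^2\le(1+O(1/\omega)+o(1))u^2,\qquad\|a^{I_1}\|_*^2\asymp\|a^{I_2}\|_*^2\asymp u^2.$$

For $j\in I_2$, apply Lemma 5 to the frame $a^{I_1}/\|a^{I_1}\|_*$, with $k=\kappa-\kappa^{0.9}/2$. Here $k+k'-\ell\ge j/3$, so $\Lambda\ge cj/\kappa$. Let $b$ be the sum over $j\in I_2$ of the frames $\alpha/(\Lambda\|a^{I_1}\|_*)$. Then $b$ is bilinear in $(f^{I_1},f^{I_2})$ and has degree at most $k$ in $x$. Moreover
$$\mathbb E'[a^{I_1},b]=f^{I_2},\qquad\|b\|_*\le C,$$
with constants that are uniform for large $\omega$.

For a small $\tau>0$, set
$$\varphi=Y+\tau b,\qquad\psi=a^I-\tau a^{I_2}.$$
Since $b$ is centered, $\|\varphi\|_*^2\le1+C\tau^2$. On the other hand,
$$\|\psi\|_*^2=\|a^I\|_*^2-(2\tau-\tau^2)\|a^{I_2}\|_*^2\le(1-c\tau)\|a^I\|_*^2 .$$
Choose $\tau$ small and then $\omega$ large. This gives $\|\varphi\|_*\|\psi\|_*\le c_*u$ with $c_*<1$.

The frame $\psi-a^{I_1}$ does not depend on $f^{I_1}$, so $\mathbb E'[b,\psi]=f^{I_2}$. Therefore
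$$[\varphi,\psi]-f^I=\tau\big([b,\psi]-\mathbb E'[b,\psi]\big).$$
Both $b_\zeta$ and $\psi_\zeta$ depend on $f^{I_1}$ only through $a^{I_1}_\zeta$, which has width $O(\kappa^{1/2})$. By the conditional form of (5), the right side is whp uniformly $O(\kappa^{-1/4}\log^3\kappa)$. Its degree is at most $2\kappa-\kappa^{0.9}/2$, so passing to $\|\cdot\|_{(\kappa)}$ by Lemma 1(c) costs a factor $O(\kappa^{0.15})$. Finally, rescale $\varphi$ and $\psi$ by reciprocal constants to make their norms equal. ∎

### 3.3 A Matching Lower Bound

**Proposition 3.** *Let $d\ge5$, $\kappa\le r<2\kappa$ and $s=(r-\kappa+1)/\kappa$. Then $\mathbb E\,U_r(f)\ge cs^{-(d-4)/4}$ and $\operatorname{Var}U_r(f)\le1$.*

*Proof.* Put $\theta=1/(s\kappa)$ and $z=e_1\cosh\theta+ie_2\sinh\theta$. This is a point of the complex sphere, to which polynomial identities on $\mathcal S$ extend. Let $\Gamma_k=G_k(\cosh2\theta)$. Laplace's integral
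$$\Gamma_k=c\int_0^\pi(\cosh2\theta+\cos\phi\sinh2\theta)^k\sin^{d-3}\phi\,d\phi$$
shows that $\Gamma_k\ge1$ is nondecreasing in $k$, and that $\Gamma_k\asymp e^{2k\theta}(1+k\theta)^{-\nu}$.

For a uniformly random rotation $R$ and $q\in P_r$, Schur orthogonality and the addition formula give
$$\mathbb E_R|q(Rz)|^2=\sum_k\|q_k\|_2^2\,\Gamma_k\le\Gamma_r\|q\|_2^2 .$$
Write $U_r(f)-f=\sum_iq_i^2$. Then $|U_r(f)-f(Rz)|\le\sum_i|q_i(Rz)|^2$ and $\sum_i\|q_i\|_2^2=U_r(f)-f_0$. Hence
$$\mathbb E_R|f(Rz)-f_0|\le2\Gamma_r\,(U_r(f)-f_0).$$
The Gaussian variable $f(Rz)-f_0$ has second absolute moment
$$N_{2\kappa}^{-1}\sum_{\ell=1}^{2\kappa}D_\ell\Gamma_\ell\ge cs^{1+\nu}e^{4\kappa\theta},$$
while $\Gamma_r\le Cs^\nu e^{2\kappa\theta}$. Taking expectations gives $\mathbb E\,U_r(f)\ge cs^{(1-\nu)/2}$, as claimed.

By Lemma 1(b), $U_r$ is $1$-Lipschitz for $|\cdot|_{2\kappa}$. The Gaussian Poincaré inequality gives the variance bound. ∎

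## 4 Combining the Certificates

**Theorem 2.** *Let $r=\kappa$ if $d\in\{3,4\}$. Let $r=\kappa+\lceil C_1\kappa(\log\kappa)^{-2/(d-4)}\rceil$ if $d\ge5$, where $C_1$ is a sufficiently large constant. Then whp $p$ has a unique minimizer $x^\star$, and*
$$p-p^\star\succeq_r\frac c{\log\kappa}\big(1-K_{r,x^\star}^2\big).$$

Put $X^\star=v(x^\star)v(x^\star)^{\mathsf T}$. The theorem says that $p-p^\star$ has a Gram matrix that dominates $(c/\log\kappa)(I-X^\star)$. So strict complementarity holds, and $X^\star$ is the unique optimal matrix.

*Proof of Theorem 1.* Theorem 2 gives the upper bounds on $r^\star$. Lemma 6 below gives $\max f\asymp u$ whp. For $d\ge5$, apply Proposition 3 with $s$ a small multiple of $(\log\kappa)^{-2/(d-4)}$. Whp that order is not tight, and hence no smaller order is tight.

At $r=\kappa$, the same proposition gives $U_\kappa(f)\ge c\kappa^{(d-4)/4}$ whp. For the reverse inequality, use Proposition 1 for depths up to $c\kappa$ and Lemma 1(c) for the remaining harmonics. ∎

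The rest of this section proves Theorem 2.

### 4.1 Localization

Call a quantity *tiny* if it is $O(\log^{-4}\kappa)$, and *negligible* if it decays faster than every power of $\kappa$. Put $\eta=1/\log\kappa$.

**Lemma 6.** *Whp $(1-o(1))u\le\max f\le\|f\|_\infty\le Cu$. Moreover, whp $f$ has a unique maximizer $x^\star$, which also maximizes $f-\eta K_{2\kappa,x^\star}$.*

*Proof.* A net gives the upper bound, both whp and in expectation. For each $\delta>0$, (1) provides $c(\delta\kappa)^{d-1}$ points with pairwise correlations at most $\delta$. Slepian's inequality then gives the lower bound.

The last assertion is a continuous analogue of the isolation lemma of [4]. The convex function $q\mapsto\max q$ on $P_{2\kappa}$ is differentiable almost everywhere. Where it is differentiable, $q$ has a unique maximizer $x(q)$ and the gradient is $K_{2\kappa,x(q)}$. By monotonicity of gradients, the map $q\mapsto q+\eta K_{2\kappa,x(q)}$ does not decrease distances, and hence does not decrease volumes. The Gaussian measure of its image is therefore at least
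$$\mathbb E\exp(-\eta\max f-\eta^2/2)\ge\exp(-C\eta u-\eta^2/2)\to1.$$
Every polynomial in the image has the asserted property. ∎

Fix a small constant $\varepsilon>0$. We write $\varepsilon'$ for any quantity that, for large $\kappa$, is bounded by a function of $\varepsilon$ tending to zero with $\varepsilon$. Depending on $\varepsilon$, we will choose a small constant $t_1$ and large constants $C_1$ and $A$. Set
$$t=\log^{-A}\kappa,\qquad m=\lceil t\kappa\rceil,\qquad r_1=r-m,\qquad r_0=r-2m.$$

Split $f=g+f_{\rm top}$, where $g$ collects the harmonics of degree at most $2r_0-m$. For $d\ge5$ we have $f_{\rm top}=0$. In all cases, whp $\|g\|_\infty\le Cu$ and $\|f_{\rm top}\|_\infty\le C\sqrt t\,u$, which is tiny.

Split further $g=g'+g''$, where $g'$ collects the degrees up to $2\kappa(1-t_1)$. Apply Proposition 1 to $g''$ at order $r_0$. The quantity $\sigma_I^2$ is $O(1)$ for $d=3$, is $O(\log\log\kappa)$ for $d=4$, and is at most $CC_1^{-(d-4)/2}\log\kappa$ for $d\ge5$. So we can choose $t_1$ and $C_1$ such that whp
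$$\|g''\|_{(r_0)}\le\varepsilon u.\tag{9}$$

With $l=\lceil\log^2\kappa\rceil$, define two polynomials of degree at most $m$:
$$\pi_y=\beta_{m/l,y}^{\,l}\big/\|\beta_{m/l,y}^{\,l}\|_2,\qquad\chi_y=1-\big(1-\beta_{m/l^2,y}^{\,l}\big)^l\in[0,1].$$
By (1), $\pi_y$ is negligible beyond distance $Cl/m$ from $y$. Also $1-\chi_y$ is negligible within any fixed multiple of that distance, and $\chi_y$ is negligible beyond distance $Cl^2/m$.

Let $\mathcal Y$ be a net of mesh $1/\kappa$ with $O(\kappa^{d-1})$ points, and let $\hat y$ be a point of $\mathcal Y$ nearest to $y$. If $q\in P_{2r_0}$ and $\|q\|_\infty=O(u)$, then $q-\int\pi_y^2\chi_{\hat y}^2q\,d\mu(y)$ is negligible. Since $\int\pi_y^2d\mu(y)=1$, Lemma 1(b) gives
$$U_r(q)\le\max_{y\in\mathcal Y}U_{r_1}(\chi_y^2q)+\text{negligible}.\tag{10}$$

**Lemma 7.** *Whp, for every $y\in\mathcal Y$, we can write $\chi_y^2g=uh+w$ with $|h|_{2r_1}\le1$ and $\|w\|_{(r_1)}\le2\varepsilon u$.*

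*Proof.* Only polylogarithmically many points of a net of mesh $c/\kappa$ lie where $\chi_y$ is not negligible. So the event $\|\chi_y^2g'\|_\infty=O(\sqrt{\log\log\kappa})$ has probability at least $1/2$. On this event $\|\chi_y^2g'\|_{(r_1)}=o(u)$, by Lemma 1(c).

By Gaussian isoperimetry [14], $f$ is within distance $u+1$ of this event except with probability $e^{-(u+1)^2/2}=o(\kappa^{1-d})$. This permits a union bound over $\mathcal Y$. The linear map $f\mapsto\chi_y^2g'$ has norm at most $1+o(1)$ from $|\cdot|_{2\kappa}$ to $|\cdot|_{2r_1}$. Using Lemma 1(b), we obtain $\chi_y^2g'=uh+w'$ with $|h|_{2r_1}\le1$ and $\|w'\|_{(r_1)}=o(u)$.

Finally, $1-\chi_y^2\in\Sigma_m$ by Lemma 1(a), so (9) gives $\|\chi_y^2g''\|_{(r_1)}\le\varepsilon u$. ∎

Define the set of peaks $Z=\{x:|g(x)|\ge4\varepsilon u\}$, and put $\rho=1/(m\log\kappa)$. On the event of Lemma 7 there is a constant $n_0=n_0(\varepsilon)$ such that
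$$\text{a cap of radius }\rho\text{ contains at most }n_0\text{ points of }Z\text{ that are }1/\kappa\text{-separated.}\tag{11}$$
Indeed, take $y\in\mathcal Y$ nearest to the center of the cap. Then $|h|\ge\varepsilon$ at these points, and so $|h|\ge\varepsilon/2$ on disjoint caps of radius $c\varepsilon/\kappa$ around them. Now use $|h|_{2r_1}\le1$. A similar reduction to sparse high peaks is used for random Toeplitz matrices in [19].

### 4.2 Removing the Cost of the Top Harmonics at the Peaks

For $d=4$, Proposition 2 certifies $f_{\rm top}$ at a cost below $u$, but it charges that cost everywhere. We now modify the certificate so that it charges almost nothing at the peaks.

**Proposition 4.** *There is a constant $c_0\in[1/2,1)$, independent of $\varepsilon$, with the following property. If $A$ is large, then whp there is a polynomial $\Psi$ of degree at most $3\kappa/\log^6\kappa$ such that:*

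(i) *$f_{\rm top}\preceq_r\Psi+\text{tiny}$.*

(ii) *$0\le\Psi\le c_0u$ on $\mathcal S$, and $\Psi\le\varepsilon u$ on $Z$.*

(iii) *Let $z\in Z$. Suppose that every point within distance $\rho$ of $z$ at which $|g|\ge|g(z)|$ is within distance $\kappa^{-1}\log\kappa$ of $z$. Then, for all $x$,*
$$\Psi(x)\le Cu\big(\kappa|x-z|/\log^6\kappa\big)^2+\text{tiny}.$$

*Proof.* For $d\ge5$ take $\Psi=0$. The same choice works for $d=3$, where Proposition 1 gives $\|f_{\rm top}\|_{(\kappa)}\le Ct^{1/4}u$. So let $d=4$, and take the frames $\varphi,\psi$ that Proposition 2 provides for $f_{\rm top}$.

**Step 1 (An operator that reproduces polynomials at the peaks).** Let $n$ be a large constant depending on $\varepsilon$. For $1\le i\le n$ put
$$M_i=\lfloor\kappa/\log^{3+3i}\kappa\rfloor,\qquad\rho_i=\log\kappa/M_i .$$
Take $A$ so large that $\rho_n\le\rho$. Build a $\rho_i$-separated set $Z_i\subset Z$ greedily: select a remaining point with the largest $|g|$, delete its open $\rho_i$-neighborhood, and repeat. Every $z\in Z$ is then within distance $\rho_i$ of a point of $Z_i$ at which $|g|\ge|g(z)|$. Define
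$$T_iq=\sum_{z\in Z_i}\beta_{M_i/2,z}\,T_z^{M_i}q,\qquad T=\frac1n\sum_{i=1}^nT_i .$$
The operator $T$ maps $P_\kappa$ into $P_{\kappa-M_n/2}$.

Let $q$ be a Hilbert-valued polynomial of degree at most $\kappa$ with $\|q\|_\infty\le1$. Fix $x$ and put $\delta_i=\operatorname{dist}(x,Z_i)$. By (1), the bumps centered at distance at least $\rho_i/2$ from $x$ sum to $O(\log^{-8}\kappa)$. With (2), this gives
$$|T_iq(x)|\le C,\qquad|T_iq(x)-q(x)|\le C(M_i\delta_i+\log^{-8}\kappa).\tag{12}$$
It also gives $T_iq(x)=o(1)$ when $\delta_i>\rho_i$.

Call $i$ exceptional if $1/(M_i\log\kappa)\le\delta_i\le\rho_i$. These ranges are far apart, so by (11) at most $n_0$ indices are exceptional. For every other index, $T_iq(x)$ is either $q(x)+o(1)$ or $o(1)$. Only the first case can occur when $x\in Z$. Thus
$$|q-Tq|\le1+Cn_0/n+o(1)\ \text{ on }\mathcal S,\qquad|q-Tq|\le Cn_0/n+o(1)\ \text{ on }Z.\tag{13}$$

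**Step 2 (The polynomial $\Psi$).** Put $\varphi'=\varphi-T\varphi$ and $\psi'=\psi-T\psi$. Let $\mathbb E^\circ$ denote expectation over an independent copy of the frames, with the sets $Z_i$ held fixed. Define
$$\Psi=\tfrac12\,\mathbb E^\circ\big([\varphi',\bar\varphi']+[\psi',\bar\psi']\big).$$

The function $\mathbb E[T_z^M\varphi,T_{z'}^{M'}\bar\varphi](x)$ has degree at most $M$ in $z$ and $M'$ in $z'$. It is invariant under simultaneous orthogonal transformations of $x,z,z'$. So it is a polynomial in $x\cdot z$, $x\cdot z'$ and $z\cdot z'$, of degree at most $M+M'$ in $x$. The same holds for $\psi$, and therefore $\deg\Psi\le3M_1$.

Regard $\varphi$ and $\psi$ as polynomials with values in $L^2(\mathbb P\times d\zeta)$. Their norms are constant on $\mathcal S$ and at most $\sqrt{c_*u}$. For large $n$, (13) gives (ii) with $c_0=(1+c_*)/2$. Under the hypothesis of (iii), we have $\delta_i\le|x-z|+\kappa^{-1}\log\kappa$ for every $i$. Then (12) gives (iii).

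**Step 3 (The certificate).** By (4),
$$[\varphi,\psi]\preceq_\kappa\tfrac12[\varphi',\bar\varphi']+\tfrac12[\psi',\bar\psi']+\big([\varphi,\psi]-[\varphi',\psi']\big).$$
The last term has $\mathbb E^\circ$-mean zero, because $\varphi$ is even and $\psi$ is odd in $f$. So the right side has $\mathbb E^\circ$-mean $\Psi$.

Expand the right side. The bound (5) is uniform in $z$ and $z'$, so it applies to the random sets $Z_i$. Hence each term differs from its mean by $O(\sqrt t\log^3\kappa)$ in the uniform norm. For $[\varphi,\bar\varphi]$ and $[\psi,\bar\psi]$, Lemma 4(a) gives the same bound in $\|\cdot\|_{(\kappa)}$. Every other term contains $T$ and has degree at most $2\kappa-M_n/2$. For those terms Lemma 1(c) loses a factor $C(\kappa/M_n)^{3/2}$. If $A$ is large in terms of $n$, all the errors are tiny. Proposition 2 now gives (i). ∎

### 4.3 Proof of Theorem 2

Let $F=f-\eta K_{2\kappa,x^\star}$, and let $\tilde g$ collect its harmonics of degree at most $2r_0-m$. The discarded part of $K_{2\kappa,x^\star}$ has $|\cdot|_{2\kappa}$-norm $O(\sqrt t)$. By Lemma 1(b), Lemma 6 and Proposition 4(i),
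$$U_r(F)\le U_r(\tilde g+\Psi)+\text{tiny},\qquad\max\tilde g=F(x^\star)+\text{tiny}\ge(1-o(1))u.$$

We claim that, for every $\chi=\chi_y$ with $y\in\mathcal Y$ and every state $L$ of order $r_1$,
$$L\big(\chi^2(\tilde g+\Psi)\big)\le\max\tilde g+\text{tiny}.\tag{14}$$
We may assume that the left side exceeds $\max\tilde g$. Take $h$ from Lemma 7, so that $\|\chi^2\tilde g-uh\|_{(r_1)}\le3\varepsilon u$. Put $\Xi=\chi^2\Psi/(c_0u)$. This polynomial has degree $o(\kappa)$ and values in $[0,1]$, and
$$L(h)+c_0L(\Xi)\ge1-4\varepsilon.\tag{15}$$
If $|h(x)|\ge6\varepsilon$ then $x\in Z$. So Proposition 4(ii) gives $\|\Xi h\|_\infty\le6\varepsilon$.

**Step 1 (The state sees a single peak).** For a small constant $s$, put $k'=2\lfloor sr_1/2\rfloor$ and $k=2r_1-2k'$. Define
$$Vq(x)=N_k\int K_k(x\cdot y)K_{k'}(x\cdot y)q(y)\,d\mu(y)=\sum_ie_i\,\Pi_k(e_iq)(x).$$
Here $(e_i)$ is an orthonormal basis of $(P_{k'},|\cdot|_{k'})$ and $\Pi_k$ is the projection onto $P_k$. Since $\sum e_i^2=1$, the operator $V$ is a positive contraction of $L^2(\mu)$. It fixes $P_{2r_1-3k'}$ and has range in $P_{2r_1-k'}$. By Cauchy–Schwarz, its norm on $L^\infty$ is at most a constant $C_s$.

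We split $h$ into three parts.

- By Lemma 1(b), $L(h-Vh)\le C\sqrt s$.
- By Lemma 1(b) and (d), we have $1-Vh\in\Sigma_{r_1-k'/2}$ and $1-\Xi+o(1)\in\Sigma_{k'/2}$. Applying $L$ to the product gives $L((1-\Xi)Vh)\le1-L(\Xi)+o(1)$.
- By Cauchy–Schwarz, (1) and Bernstein's inequality,
$$\|\Xi Vh-V(\Xi h)\|_\infty\le\sup_{x,y}|K_{k'}(x\cdot y)(\Xi(x)-\Xi(y))|=o(1).$$
So Lemma 1(c) gives $L(\Xi Vh)\le C_s\varepsilon$.

Letting $s$ tend to zero slowly with $\varepsilon$, we get $L(h)\le1-L(\Xi)+\varepsilon'$. Since $c_0<1$, comparison with (15) yields $L(\Xi)\le\varepsilon'$, and then $L(h)\ge1-\varepsilon'$.

By Lemma 2, $\|\chi^2\tilde g/u-K_{2r_1,z_0}\|_{(r_1)}\le\varepsilon'$ for some $z_0$. Let $z$ maximize $\chi^2\tilde g$. Corollary 1 gives
$$\chi^2\tilde g\preceq_{r_1}\max\tilde g-(1-\varepsilon')u\,(1-K_{2r_1,z}).\tag{16}$$

**Step 2 (The margin absorbs $\Psi$).** The point $z$ lies in $Z$. Within distance $\rho$ of $z$, the function $\chi^2$ varies by $o(1)$. So any point there with $|g|\ge|g(z)|$ has $|\chi^2\tilde g|\ge(1-\varepsilon')u$. By (1), such a point is within $C/\kappa$ of $z_0$, and so is $z$. Thus Proposition 4(iii) applies to $z$.

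Let $\vartheta=1-\beta_{\kappa/\log^5\kappa,\,z}$. Parts (ii) and (iii), together with (1), give the pointwise inequalities
$$\chi^2\Psi\le(c_0+o(1))u\,\vartheta+\text{tiny},\qquad\vartheta\le(1+o(1))(1-K_{2r_1,z}).$$
The first involves only degrees up to $\kappa/\log^5\kappa$. By Lemma 1(d), it holds for $\preceq_{r_1}$ after adding a tiny constant. The second holds for $\preceq_{r_1}$ by Lemma 1(a). Fix $\varepsilon$ so small that $1-\varepsilon'>(1+c_0)/2$ in (16). Adding these inequalities to (16) proves (14).

**Step 3 (Exactness).** By (10) and (14), $F(x^\star)-F+\text{tiny}\in\Sigma_r$. The polynomial $F(x^\star)-F$ and its gradient vanish at $x^\star$. Lemma 3 with $M=Cu$ gives
$$F(x^\star)-F+O(\log^{-7/4}\kappa)\,(1-K_{2r,x^\star})\in\Sigma_r .$$
Finally,
$$p-p^\star=F(x^\star)-F+\eta(1-K_{2\kappa,x^\star}).$$
By (1) and Lemma 1(a), the polynomials $1-K_{2\kappa,x^\star}$, $1-K_{2r,x^\star}$ and $1-K_{r,x^\star}^2$ are comparable for $\preceq_r$ up to constant factors. Since $\log^{-7/4}\kappa=o(\eta)$, the theorem follows. ∎

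## 5 Application to Rounding and Lifting

We now consider the steps of STRIDE [21], with exact projections and a rounding rule suited to the basis $v$.

**Corollary 2.** *In the setting of Theorem 2, the following holds whp for every $X^0\in\mathcal F_r$ and every step size $\sigma\ge\log^2\kappa$. Let $w$ be a leading unit eigenvector of $\bar X=\Pi_{\mathcal F_r}(X^0-\sigma C_p)$. Let $\bar x$ maximize $|w\cdot v(x)|$ over a fixed net of mesh $c/\kappa$. Then Riemannian gradient descent on $p$, started at $\bar x$ with step $c/(u\kappa^2)$, converges to $x^\star$ at a linear rate independent of $\kappa$. The lifted limit $X^\star$ is a fixed point of the next projected gradient step.*

*Proof.* The point $\bar X$ minimizes $\langle C_p,X\rangle+\|X-X^0\|^2/(2\sigma)$ over $\mathcal F_r$, and feasible matrices have trace one. Hence $\langle C_p,\bar X\rangle-p^\star\le1/\sigma$. Theorem 2 gives $1-\langle\bar X,X^\star\rangle=O(1/\log\kappa)$. Therefore $w\cdot v=\pm K_{r,x^\star}+o(1)$ uniformly. By (1), the distance from $\bar x$ to $x^\star$ is at most a constant times the mesh.

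Apply Lemma 7 at the point of $\mathcal Y$ nearest to $x^\star$. Then $h(x^\star)\ge1-\varepsilon'$, so $|h-K_{2r_1,x^\star}|_{2r_1}\le\varepsilon'$. Since $\deg\chi=o(\kappa)$, Bernstein's inequality shows that the Hessians of $f$ and $uK_{2r_1,x^\star}$ differ by at most $\varepsilon'u\kappa^2$ within distance $1/\kappa$ of $x^\star$. For small $\varepsilon$, the Hessian of $p$ therefore has all its eigenvalues between $cu\kappa^2$ and $Cu\kappa^2$ on a cap of radius $c/\kappa$ around $x^\star$.

If the mesh constant is small, $\bar x$ lies in this cap. There each gradient step contracts the distance to $x^\star$ by a fixed factor. The last assertion is the optimality of $X^\star$. ∎

## 6 Concluding Remarks

For Gaussian polynomials of large degree on the sphere, the lowest-order relaxation is tight exactly up to four variables. In higher dimensions it fails by a factor polynomial in the degree, yet a vanishing relative increase of the order restores tightness. The obstruction comes from harmonics that barely affect the values of the polynomial. At the orders of Theorem 2, one projection suffices for rounding and local search to succeed, which answers the question of [21] for this model.

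Our results are asymptotic in the degree, and their constants depend on $d$. They make no claim about the quartic instances of [21], whose coefficients are independent in the monomial basis. Corollary 2 counts projections and does not bound the cost of computing one. It remains open whether $(r^\star-\kappa)(\log\kappa)^{2/(d-4)}/\kappa$ converges in probability for $d\ge5$.

## Appendix A. Proofs of Lemmas 1–3

*Proof of Lemma 1.* (a) By the Markov–Lukács theorem, $\vartheta(t)=A(t)^2+(1-t^2)B(t)^2$ with $\deg A\le r$ and $\deg B\le r-1$. On $\mathcal S\times\mathcal S$ we have $1-(x\cdot y)^2=\sum_{i<j}(x_iy_j-x_jy_i)^2$. So $\vartheta(x\cdot y)$ is a sum of squares of elements of $P_r\otimes P_r$. The second assertion follows because a tensor product of positive semidefinite forms is positive semidefinite.

(b) For a set $I$ of degrees, put $\vartheta_I=N_{2r}^{-1}\sum_{\ell\in I}D_\ell G_\ell$. The squared norm of a state $L$ on $\bigoplus_{\ell\in I}H_\ell$ is $(L\otimes L)\vartheta_I(x\cdot y)$. Since $G_\ell\le1$ on $[-1,1]$, part (a) bounds this by $\vartheta_I(1)$. In the two cases $\vartheta_I(1)$ is $1$ and $O(s)$.

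(c) If $sr$ is bounded, use (b). Otherwise let $k=\lfloor sr/2\rfloor$. By (b) and (1),
$$\pm\beta_{k,y}^2q\preceq_{r-k}Cs^{-(d-1)/2}\|q\|_\infty .$$
Multiply by $\beta_{k,y}^2$, integrate over $y$, and use $\int\beta_{k,y}^2\asymp\int\beta_{k,y}^4$.

(d) Let $\tilde q=\int q(y)\beta_{r,y}^2\,d\mu(y)\big/\int\beta_{r,y}^2\,d\mu(y)$. Then $\tilde q\preceq_r\max q$. By the Funk–Hecke formula, $\tilde q\in P_k$. Bernstein's inequality and (1) give $\|q-\tilde q\|_\infty\le C(k/r)\|q\|_\infty$. Apply (c) to $q-\tilde q$. ∎

*Proof of Lemma 2.* We may assume that $\delta$ is small. Take a state with $L(h)\ge1-\delta$, and identify it with a vector in $(P_{2r},|\cdot|_{2r})$. Then $1-\delta\le|L|_{2r}\le1$ and $|h-L|_{2r}^2\le2\delta$. Since $|L-K_{2r,z}|_{2r}^2\le2L(1-K_{2r,z})$, it suffices to find $z$ with $L(1-K_{2r,z})\le C\delta$.

Put $k=\lfloor r/4\rfloor$. We have $(L\otimes L)(1-K_{2r})\le2\delta$. By (1) and Lemma 1(a), $L\otimes L$ is then at most $C\delta$ on each of $1-K_r^2$, $1-K_k^2$ and $1-\beta_k^2$.

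For $j\in\{k,r\}$, let $X_j$ be the matrix of the form $L(qq')$ on $(P_j,|\cdot|_j)$. It is positive semidefinite with trace one, and its squared Frobenius norm is $(L\otimes L)K_j^2\ge1-C\delta$. So its eigenvalues other than the largest sum to at most $C\delta$. In particular,
$$L(q^2)L(q'^2)-L(qq')^2\le C\delta\,|q|_r^2|q'|_r^2\qquad(q,q'\in P_r).\tag{17}$$

We next choose $z$. The nonnegative polynomial $b(y)=L(\beta_{k,y}^2)$ satisfies $L(b)\ge1/2$. Hence
$$\tfrac14\le|b|_{2r}^2\le N_{2r}\|b\|_\infty\int b\,d\mu\le C\|b\|_\infty .$$
Fix $y$ such that $\beta=\beta_{k,y}$ has $L(\beta^2)\ge c$. Put $z'=L(x\beta^2)/L(\beta^2)$ and $z=z'/|z'|$. Lemma 1(b) and (1) give $|z'-y|\le C/r$.

Apply (17) with $q=(x-z')_i\beta$ and $q'=\beta$. Here $L(qq')=0$ and $|q|_r\le C/r$. Since $|x-z'|^2=(1-|z'|)^2+|z'||x-z|^2$, we obtain
$$L(|x-z|^2\beta^2)\le C\delta/r^2 .$$

Now let $q\in P_k$ with $q(z)=0$ and $|q|_k\le1$. By (3) and Cauchy–Schwarz,
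$$L(q\beta^2)^2\le L(|x-z|^2\beta^2)\,L(|Q|^2\beta^2)\le C\delta .$$
Apply (17) with $q'=\beta^2$. Since $L(\beta^4)\ge L(\beta^2)^2\ge c$, we get $L(q^2)\le C\delta$.

Thus the compression of $X_k$ to the hyperplane $\{q(z)=0\}$ has norm at most $C\delta$. By interlacing, its trace is also at most $C\delta$. That trace equals $L(1-K_{k,z}^2)$. A final use of (1) and Lemma 1(a) gives $L(1-K_{2r,z})\le C\delta$. ∎

*Proof of Lemma 3.* Write $\varpi=1-K_{2r,z}$, $\beta_0=\beta_{r/20,z}$ and $\beta=\beta_0^2$. If $a\in P_r$ vanishes at $z$, completing it to an orthogonal basis of that hyperplane gives $a^2\preceq_r|a|_r^2(1-K_{r,z}^2)$. With (1) and Lemma 1(a), we obtain
$$a^2\preceq_rC|a|_r^2\,\varpi,\qquad(1-\beta)^2\preceq_rC\varpi.\tag{18}$$

Write $q+\delta=\sum_ia_i^2$. After an orthogonal change of the $a_i$, we may assume that $a_1(z)=\sqrt\delta$ and that the others vanish at $z$. Then $\nabla a_1(z)=0$ and $\|a_1\|_\infty^2\le2M$. Also
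$$q\succeq_ra_1^2-\delta\succeq_r2\sqrt\delta\,a_1\beta-\delta\beta^2-\delta=:q_1 .$$
The polynomial $q_1$ and its gradient vanish at $z$. It has degree at most $1.1r$ and uniform norm $O(\sqrt{\delta M})$. By Lemma 1(c), $q_1+\delta_1\in\Sigma_{0.6r}$ for some $\delta_1=C\sqrt{\delta M}\ge\|q_1\|_\infty$.

Repeating the orthogonal change gives $q_1\succeq_r\delta_1(a^2+2a)$, where $a\in P_{0.6r}$, $\|a\|_\infty\le3$, $a(z)=0$ and $\nabla a(z)=0$. Use (3) to write $a=(x-z)\cdot Q$ with $Q(z)=0$. Then
$$a^2+2a=(a+1-\beta)^2-(1-\beta)^2+2\sum_i\big(r(x-z)_i\beta_0\big)\big(r^{-1}Q_i\beta_0\big).$$
Each factor in the last sum lies in $P_r$, vanishes at $z$, and has $|\cdot|_r$-norm at most $C$. So (18) gives $a^2+2a\succeq_r-C\varpi$. ∎

## Appendix B. Proofs of Lemmas 4 and 5

*Proof of Lemma 4.* (a) Use $\zeta\cdot x$, $\bar\zeta\cdot x$ and the remaining real coordinates as variables. Every $q\in W_\zeta(r,m)$ then has the form $(\zeta\cdot x)^{r-m}q'$ with $\deg q'\le m$. On a cap of radius $\delta$ around $e$ we have $|\zeta\cdot x|\ge1-\delta^2$. The Remez inequality on great circles gives
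$$\|q'\|_\infty\le(1-\delta^2)^{-r}(C/\delta)^{2m}\|q\|_\infty\le e^{r/200}\|q\|_2,$$
provided that $\delta$, and then $m/r$, are small.

On $[-1,1]$, the monomial $y^n$ is within $2e^{-k^2/(2n)}$ of a polynomial of degree $k$ [18, Theorem 3.3]. Apply this with $y=|\zeta\cdot x|^2$, $n=r-m$ and $k=r/4$. It shows that $|q|^2$ is uniformly within $e^{-cr}\|q\|_2^2$ of an element of $P_r$. Take $q=\varphi_\zeta$ and integrate over $\zeta$. Then use Lemma 1(c) for the part in $P_r$ and Lemma 1(b) for the remainder.

(b), (c) Let $\theta$ be the distance between the unoriented planes of $\zeta$ and $\zeta'$. On linear forms, the top eigenvalue of $\exp J_\zeta$ is simple, with eigenvector $\zeta\cdot x$. So $\|\exp J_\zeta\exp J_{\zeta'}\|\le\exp(2-c\theta^2)$ on that space. Since $H_\ell$ embeds in its $\ell$-th tensor power, the norm on $H_\ell$ is at most $\exp(2\ell-c\ell\theta^2)$.

Consequently, the product of the spectral projections onto $\{J_\zeta\ge2r-m\}$ and $\{J_{\zeta'}\ge2r-m\}$ has norm at most $\exp(2m-cr\theta^2)$ on $P_{2r}$. Including conjugates, the projections onto $E_\zeta(m)$ and $E_{\zeta'}(m)$ have a product of norm at most
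$$\varrho(\zeta,\zeta')=\min\{1,\,4\exp(2m-cr\theta^2)\}.$$
By the Gaussian maximal correlation inequality [12, Chapter 10], any two square-integrable functions of these two projections of $f$ have correlation at most $\varrho(\zeta,\zeta')$.

A random orthogonal map fixing $x$ moves one given plane to within $\theta$ of another with probability at most $C\theta^{d-2}$. To see this, suppose first that the plane makes an angle at most $\pi/4$ with $x$. Its line of intersection with $x^\perp$ depends on it in a Lipschitz way, and is uniform in a manifold of dimension $d-2$. Otherwise use its projection onto $x^\perp$, which is uniform in a Grassmannian of dimension $2(d-3)\ge d-2$.

The function $\zeta'\mapsto\mathbb E|\varphi_{\zeta'}(x)|^2$ is invariant under these maps. Averaging $\varrho$ over them gives, for all $\zeta$ and $x$,
$$\int\varrho(\zeta,\zeta')\,\mathbb E|\varphi_{\zeta'}(x)|^2\,d\zeta'\le C(m/r)^\nu\|\varphi\|_*^2.\tag{19}$$
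The left side is the squared norm of a Hilbert-valued polynomial in $x$. By (2), the bound (19) therefore also holds for $T_z^M\varphi$. Likewise $\int\mathbb E|T_{z'}^{M'}\psi_\zeta(x)|^2d\zeta\le4\|\psi\|_*^2$.

Each variable in (b) and (c) is an integral $\int X_\zeta\,d\zeta$ with $(\mathbb EX_\zeta^2)^{1/2}\le Cs_1(\zeta)s_2(\zeta)$. Here $s_1^2=\mathbb E|T_z^M\varphi_\zeta(x)|^2$. In (b) we take $M=0$ and $s_2=|\xi|$. In (c) we take $s_2^2=\mathbb E|T_{z'}^{M'}\psi_\zeta(x)|^2$ and use hypercontractivity [12, Theorem 5.10]. The variance is thus at most
$$C\iint\varrho\,s_1(\zeta)s_2(\zeta)s_1(\zeta')s_2(\zeta')\le C\iint\varrho\,s_2(\zeta)^2s_1(\zeta')^2,$$
and (19) completes the proof. For the conditional form, apply the correlation inequality to $f'$ with the other harmonics fixed, and then average using Cauchy–Schwarz. ∎

*Proof of Lemma 5.* The map $f_\ell\mapsto\mathbb E(\int\varphi_\zeta\alpha_\zeta\,d\zeta\mid f_\ell)$ is linear and equivariant. By Schur's lemma it is multiplication by a scalar $\Lambda$. Pairing with $f_\ell$ gives
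$$\Lambda\|f_\ell\|_2^2=\mathbb E\Big(\int\|\alpha_\zeta\|_2^2\,d\zeta\ \Big|\ f_\ell\Big).$$
This proves the first two identities.

Let $(Y_i)$ be a real orthonormal basis of $H_\ell$, and put $Ra=(\Pi_k(Y_i\bar a))_i$. The form $\|Ra\|^2$ is invariant, so it is diagonal in the harmonic components $a_{k'}$ of $a$. Taking traces with the addition formula gives
$$\|Ra\|^2=D_\ell\sum_{k'}\|a_{k'}\|_2^2\sum_{k''\le k}\gamma(\ell,k',k'').$$
Thus $\mathbb E\|R\varphi_\zeta\|^2=D_\ell\lambda$. The number $D_\ell\Lambda$ is the same expectation after projection onto $\{J_\zeta\ge r-\omega(j+1)\}$. Since $J_\zeta\le r$ on $P_r$, Markov's inequality reduces the lemma to
$$\langle(r-J_\zeta)Ra,Ra\rangle\le C(j+1)\|Ra\|^2\qquad\text{for }a\in W_\zeta(r,j+1).\tag{20}$$

Complete $J_1=J_\zeta$ to the standard family $(J_n)$ of self-adjoint rotation generators. Then $\sum_nJ_n^2$ acts on $H_k$ as $\Omega_k=k(k+d-2)$. Put $\hat J_1=J_1-r$ and $\hat J_n=J_n$ for $n\ne1$. We have
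$$\hat J_nRa=(J_nRa-RJ_na)+R\hat J_na .$$

For the last term, each harmonic component of $a$ satisfies
$$\sum_n\|\hat J_na_{k'}\|_2^2\le\big(\Omega_r-2r(r-j-1)+r^2\big)\|a_{k'}\|_2^2 .$$
Hence $\sum_n\|R\hat J_na\|^2\le Cr(j+1)\|Ra\|^2$.

For the first term, the form $\sum_n\|J_nRa-RJ_na\|^2$ is again invariant, so it can be computed by traces. Let $\mathcal T\in H_\ell\otimes H_{k'}\otimes H_{k''}$ represent the integral of a triple product. It is invariant, so $(J_n^{(1)}+J_n^{(2)}+J_n^{(3)})\mathcal T=0$. Its contribution to the trace of $\|Ra\|^2$ is $\|\mathcal T\|^2$. By the parallelogram law, its contribution to the trace of the present form is
$$\sum_n\|(J_n^{(3)}-J_n^{(2)})\mathcal T\|^2=(2\Omega_{k'}+2\Omega_{k''}-\Omega_\ell)\|\mathcal T\|^2\le Cr(j+1)\|\mathcal T\|^2 .$$

Together these bounds give $\sum_n\|\hat J_nRa\|^2\le Cr(j+1)\|Ra\|^2$. On the other hand, all harmonics in $Ra$ have degree at least $r-j$, so
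$$\sum_n\|\hat J_nRa\|^2\ge2r\langle(r-J_\zeta)Ra,Ra\rangle-2rj\|Ra\|^2 .$$
This proves (20). ∎
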